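# Lower Bounds for the Implementation of Nested Contraction Algorithms

Claude

*Autonomous unpublished manuscript*

## Introduction.

A conceptual algorithm may need, at each iteration, the limit of a subprocedure, which may in turn need the limit of another. Meyer and Polak [1] obtained implementable algorithms by stopping the subprocedure after $\ell(i)$ steps at iteration $i$, with $\ell(i)\to\infty$. They viewed this as a way of merging several infinite operations into one, and they proposed algorithms with memory as a subject for further work. When $d$ loops are nested, the cost of truncation is the product of the $d$ loop lengths. We ask whether any implementation can avoid this product.

Earlier work suggests that one might. With two loops, warm starts often permit a fixed number of inner steps (see [2], [8]), and the inner tolerances of a given method can be optimized [10]. For maps which are contractions in all $d$ scalar variables jointly, the $O(\log^d(1/\varepsilon))$ evaluations of a recursive method [5] have been reduced to $O(d^2\log(1/\varepsilon))$ (see [11], and [12] for other norms). For monotone maps, nested search is optimal in two dimensions [6] but not in three [9], and a polynomial query bound for nested fixpoints has recently been announced [13]. The exponential lower bounds of [4] concern general Lipschitz maps, for which no convergent loops are available.

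We show that for nested contractions the product cannot be avoided. We assume that each loop is a contraction with factor $1/2$ when the loops inside it are run to their limits. The variables range over cubes with the maximum norm, and the data are accessible only through evaluations. An implementation may use arbitrary memory and randomization. The least number of evaluations which guarantees accuracy $\varepsilon$ is then as follows.

(i) For fixed $d$ and Hölder data with any exponent $\theta<1$, it is of order $\log^d(1/\varepsilon)$.

(ii) For fixed $d$, Lipschitz data with a large constant $\Lambda$, and $\varepsilon\le1/\Lambda$, it is of order $(\log\Lambda)^{d-1}\log(1/\varepsilon)$.

(iii) For any fixed Lipschitz constant $\Lambda>1$, unrestricted dimensions, and $\varepsilon\le1/2$, it is $2^{d^2/2+O(d\log d)}\log(1/\varepsilon)$ as $d\to\infty$.

In each case truncation with warm starts attains the bound. The lower bounds in (i) and (ii) hold with one scalar variable per loop, while that in (iii) uses fewer than $2^d$ variables in all. By (iii), an additional loop does not merely multiply the cost by a constant, even when the data are Lipschitz. We know of no earlier lower bounds of these orders for nested loops.

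Several ingredients are borrowed. Disclosing a solution one digit at a time goes back to [3]. Charging an entire search for each step of another search is the idea of [6]. A discrete analogue of our nesting condition appears in [7], and covering by shifted grids is standard in dimension theory. The new difficulty is that inner problems depend continuously on outer variables, so that an implementation may follow their solutions by continuation. Section III constructs problems on which this does not help.

## I. An Abstract Model for Nested Procedures.

All norms are maximum norms, and all logarithms are to base 2. Let $T_k=[-1,1]^{n_k}$ and $T=T_1\times\dots\times T_d$, and let $F=(F_1,\dots,F_d)$ map $T$ into $T$. We write $x_{\le k}=(x_1,\dots,x_k)$, and similarly $x_{<k}$. One step of loop $k$ replaces $x_k$ by $F_k(x)$. Loop 1 is the outermost.

**Definition 1.** Let $Y_d(x)=x$. For $k=d,\dots,1$, let
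$$\Phi_k(x_{\le k})=F_k(Y_k(x_{\le k})),\qquad Y_{k-1}(x_{<k})=Y_k(x_{<k},y_k(x_{<k})),$$
where $y_k(x_{<k})$ is the fixed point of $\Phi_k(x_{<k},\cdot)$.

The following assumption makes each stage of this recursion well defined.

**Hypothesis 1.** For $k=d,\dots,1$ and every $x_{<k}$, the map $\Phi_k(x_{<k},\cdot)$ is $1/2$-Lipschitz.

We then call $F$ *nested, of depth $d$*, and we use the same term for maps of $R^d$. The desirable point is $x^*=Y_0$.

**Proposition 1.** The point $Y_k(u)$ is the only $x$ with $x_{\le k}=u$ and $F_j(x)=x_j$ for all $j>k$. In particular, $x^*$ is the only fixed point of $F$.

*Proof.* This is trivial for $k=d$. If it holds for $k$, the equations for $j\ge k$ are equivalent to $x=Y_k(x_{\le k})$ and $x_k=\Phi_k(x_{\le k})$, that is, to $x=Y_{k-1}(x_{<k})$. ∎

**Remark.** For $d=2$ this is the structure of Algorithms 5 and 7 of [1], with $b=F_1$ and with $m(z,y,j)$ the $j$-th iterate of $F_2(z,\cdot)$ from $y$. We have added a rate assumption, so that costs can be compared. With scalar variables, $t-\Phi_k(x_{<k},t)$ has slopes in $[1/2,3/2]$. Each loop is then a gradient method for a strongly convex function with condition number at most 3.

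**Definition 2.** The map $F$ has *modulus* $\omega$ if $\|F(x)-F(x')\|\le\omega(\|x-x'\|)$ for all $x,x'$. An *implementation* is any method, possibly randomized, which evaluates $F$ at adaptively chosen points and then outputs a point. It has *accuracy* $\varepsilon$ on a class of maps if, for each map in the class, the output is within $\varepsilon$ of $x^*$ with probability at least $2/3$.

**Definition 3.** Let $W(d,\omega,\varepsilon)$ be the least $N$ such that, for every choice of $n_1,\dots,n_d$, some implementation with at most $N$ evaluations has accuracy $\varepsilon$ on the nested maps of depth $d$ and modulus $\omega$. Let $W_1(d,\omega,\varepsilon)\le W(d,\omega,\varepsilon)$ be the corresponding number for $n_1=\dots=n_d=1$.

## II. Truncation Methods.

Let $\ell_1,\dots,\ell_d$ be positive integers. The procedures below modify a common point $x$, so that every loop resumes from its last value. The procedure $P_{d+1}$ does nothing.

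**Algorithm 1.** Set $x=0$, call $P_1$, and output $x$. The procedure $P_k$ is as follows.

*Step 0:* Call $P_{k+1}$ and set $i=0$.

*Step 1:* Replace $x_k$ by $F_k(x)$, and then call $P_{k+1}$.

*Step 2:* Increase $i$ by one. If $i<\ell_k$, go to Step 1; otherwise return.

By induction, Algorithm 1 makes $\prod_k(\ell_k+1)-1$ evaluations. To analyze it we put
$$e_k=\|x-Y_k(x_{\le k})\|,\qquad \rho_k=\|x_k-y_k(x_{<k})\|.$$
Thus $e_d=0$ and $e_0=\|x-x^*\|$.

**Proposition 2.** If $\Lambda\ge1$ and $0<\varepsilon\le1$, then
$$W(d,\Lambda t,\varepsilon)\le 28^d\,2^{d(d-1)/2}(\log2\Lambda)^{d-1}\log(2\Lambda/\varepsilon).$$
Algorithm 1 achieves this bound with $\ell_2,\dots,\ell_d$ independent of $\varepsilon$.

*Proof.* Let $K_k=(2\Lambda)^{2^{d-k}}$ and $S_k=K_k/(2\Lambda)$. If $Y_k$ is $S_k$-Lipschitz, then $\Phi_k$ is $\Lambda S_k$-Lipschitz and $y_k$ is $K_k$-Lipschitz. Hence $Y_{k-1}$ is Lipschitz with constant $S_kK_k=S_{k-1}$. Since $S_d=1$, this holds for all $k$. In particular $|e_k-e_{k-1}|\le S_k\rho_k$.

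Suppose that $P_{k+1}$ multiplies $e_k$ by at most $1/(8K_k)$, as is true for $k=d$. We show that $P_k$ multiplies $e_{k-1}$ by at most $K_k(3/4)^{\ell_k}$.

Let $E$ be the value of $e_{k-1}$ on entry, and let $V=\max(\rho_k,4\Lambda e_k)$. On entry $\rho_k\le E$ and $e_k\le2S_kE$, so that $V\le E$ after Step 0.

Now consider Step 1, with $V$ taken at its start. The new value of $\rho_k$ is at most $\rho_k/2+\Lambda e_k\le3V/4$. Hence $x_k$ moves by at most $7V/4$, and $e_k$ becomes at most $V/4+7S_kV/4\le2S_kV$. After the call of $P_{k+1}$ we have $4\Lambda e_k\le V/2$. Thus Step 1 multiplies $V$ by at most $3/4$. On return $e_{k-1}\le e_k+S_k\rho_k\le K_kV$, as required.

For $k\ge2$ take $\ell_k=9\lceil\log2K_k\rceil$. Since $(3/4)^3<1/2$, we get $K_k(3/4)^{\ell_k}\le1/(8K_k^2)=1/(8K_{k-1})$, which continues the induction. Taking $\ell_1=3\lceil\log(K_1/\varepsilon)\rceil$ gives $e_0\le\varepsilon$. Finally, $\ell_k+1\le28\cdot2^{d-k}\log2\Lambda$ for $k\ge2$, and $\ell_1+1\le7\cdot2^{d-1}\log(2\Lambda/\varepsilon)$. ∎

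**Proposition 3.** For fixed $d$ and $0<\theta<1$, $W(d,t^\theta,\varepsilon)=O(\log^d(1/\varepsilon))$ as $\varepsilon\to0$.

*Proof.* Take every $\ell_k$ equal to $\ell$. We claim that for each $k$ there are $C,c>0$, depending only on $d$ and $\theta$, such that $Y_k$ has modulus $Ct^c$ and such that $e_k\le\eta:=C2^{-c\ell}$ after every call of $P_{k+1}$.

This is clear for $k=d$. If it holds for $k$, then $y_k$ has modulus $2(Ct^c)^\theta$, and so $Y_{k-1}$ is Hölder. Step 1 of $P_k$ replaces $\rho_k$ by at most $\rho_k/2+\eta^\theta$. On return, therefore,
$$e_{k-1}\le\eta+C(2^{1-\ell}+2\eta^\theta)^c.$$
This proves the claim for $k-1$. The case $k=0$ shows that $\ell=O(\log(1/\varepsilon))$ suffices. ∎

## III. A Class of Hard Problems.

In this section all variables are scalar. Fix positive integers $m_1,\dots,m_d$, and put
$$B=8d,\quad A_1=1,\quad A_{k+1}=\frac{A_kB^{-m_k-1}}{2m_{k+1}},\quad \delta=A_dB^{-m_d-1},$$
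$$L_k=\frac{A_k}{\delta},\qquad M=\prod_{k=1}^d\frac{m_k}{2d}.$$
Since $2mB^{m+1}\le B^{3m}$ for $m\ge1$,
$$64\le L_k\le B^{3(m_k+\dots+m_d)}.\tag{1}$$

### III-1. Construction of a Block.

The solution of loop $k$ will have $m_k$ random digits. These are drawn independently on small overlapping cells in the space of outer variables.

We construct the levels $k=1,\dots,d$ in turn. At level $k$ we abbreviate $m=m_k$, $A=A_k$, $r_j=AB^{-j}$, $u=x_{<k}$ and $t=x_k$. We write $[s]$ for the point of $[0,1]$ nearest to $s$.

**Definition 4.** Level 1 has a single *cell* $a$, the one-point space $R^0$, with weights $\psi_{a,j}=1$ for $1\le j\le m$. Once the cells of level $k$ are defined, let
$$\Omega_k=(\text{union of the cells of level }k)\times[-A_k/2,A_k/2].$$
For $k\ge2$ and $\gamma=0,\dots,d-1$, the hyperplanes $u_i\in4mA(\gamma+dZ)$ form a grid which cuts $R^{k-1}$ into open cubes. The cells of level $k$ are those cubes, from all $d$ grids, which meet $\Omega_{k-1}$. The weights of such a cell $a$ are
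$$\psi_{a,j}(u)=\Big[\,2\big(\operatorname{dist}(u,R^{k-1}\setminus a)/A-m-j\big)+\tfrac32\,\Big],\qquad 1\le j\le m.$$

A cell of level $k+1$ has diameter $4dm_{k+1}A_{k+1}=r_m/4\le8^{-k}/4$, where $r_m$ refers to level $k$. Hence each $\Omega_k$ lies in the open unit ball, and there are finitely many cells. The weights have four properties.

(a) For $k\ge2$ and $u\in\Omega_{k-1}$, some cell containing $u$ has all its weights equal to 1 at $u$.

(b) If $\psi_{a,j+1}(u)>0$, then $\psi_{a,j}(u)=1$.

(c) If $\psi_{a,j}(u)>0$, then $a$ contains the ball of radius $A$ about $u$.

(d) On the ball of radius $A/4$ about a point of $AZ^{k-1}$, each weight is identically 0 or identically 1.

For (a), note that each coordinate of $u$ is at distance less than $2mA$ from the hyperplanes of at most one grid. Since $k-1<d$, some grid is at distance at least $2mA$ from $u$. Properties (b) and (c) follow from the formula. So does (d), because the distance in the formula is a multiple of $A$ at points of $AZ^{k-1}$.

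**Definition 5.** Let the $\sigma_{a,j}$, over all levels, cells and indices, be independent uniform signs. At level $k$ put
$$\xi_j(u)=\sum_a\sigma_{a,j}\psi_{a,j}(u),\qquad s_j(u)=\sum_{i=1}^jr_i\xi_i(u),\qquad s_0=0,$$
$$\chi_j(u,t)=\Big[\,2-\frac{|t-s_{j-1}(u)|}{2dr_j}\Big]\quad(1\le j\le m+1),$$
$$\varphi_k=\sum_{j=1}^mr_j\xi_j\chi_j,\qquad G_k=\chi_{m+1}.$$
A *block* is the random map $f$ of $R^d$ given by
$$f_k(x)=\varphi_k(x_{\le k})\,\min_{i>k}G_i(x_{\le i}),$$
where the empty minimum is 1.

Thus $f_k$ vanishes unless all the inner loops are close to their limits.

**Proposition 4.** For every choice of signs the following hold.

(i) The map $f$ is nested, each $Y_k$ is 1-Lipschitz, and $f_k$ is $L_k$-Lipschitz.

(ii) $\|f(x)\|\le1/7$ for all $x$, and $f(x)=0$ for $\|x\|\ge1$.

(iii) If $p$ is the fixed point of $f$ and $\|x-p\|\le\delta$, then $f(x)=p$ and $G_k(x_{\le k})=1$ for all $k$.

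*Proof.* The cells of one grid are disjoint, and their weights vanish on their boundaries. Hence $|\xi_j|\le d$, and $\xi_j$ is $2d/A$-Lipschitz. Since $d\sum_{j\ge1} r_j\le A/7$, we have $|\varphi_k|\le A/7$, and each $s_j$ is $2/7$-Lipschitz. Moreover, $4dr_{j+1}=r_j/2$ and $|s_j-s_{j-1}|\le dr_j$. Therefore, for $1\le j\le m$,
$$\chi_{j+1}>0\ \Longrightarrow\ |t-s_j(u)|<r_j/2\ \Longrightarrow\ \chi_j=1.\tag{2}$$

At any point, then, at most one $\chi_j$ lies strictly between 0 and 1. Differentiating almost everywhere along segments, we find that $\varphi_k$ is $1/2$-Lipschitz in $t$, and is Lipschitz in $(u,t)$ with constant $\frac27+\frac12\cdot\frac97<1$. Since $r_{m+1}\ge\delta$, each $G_k$ is $1/\delta$-Lipschitz. Thus $f_k$ has Lipschitz constant at most $1+A_k/(7\delta)\le L_k$.

At $t=s_m(u)$ we have $G_k=1$, so that $\varphi_k(u,t)=t$ by (2). Downward induction on $k$ now gives $\Phi_k=\varphi_k$ and $y_k=s_m$. Since every $y_k$ is 1-Lipschitz, so is every $Y_k$. This proves (i).

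By (2), all the $\chi_j$ vanish for $|t|\ge A/2$. Hence $f_k(x)=0$ unless
$$x_{\le k}\in\Omega_k\quad\text{and}\quad|x_i|\le A_i/2\ \text{ for all }i>k.\tag{3}$$
By (a), condition (3) implies that $x_{\le i}\in\Omega_i$ for all $i\ge k$. This proves (ii).

Suppose that $p_{<k}\in A_kZ^{k-1}$, which is vacuous for $k=1$. By (d), each $\xi_j$ is a constant integer within distance $\delta$ of $p_{<k}$. Hence $p_k\in r_mZ$, and $p_{\le k}\in A_{k+1}Z^k$ if $k<d$. The supposition therefore holds at every level. If $\|x-p\|\le\delta$, it follows that $s_m(x_{<k})=p_k$ and $|x_k-p_k|\le r_{m+1}$. So $G_k=1$, and $\varphi_k=p_k$ by (2). This proves (iii). ∎

### III-2. The Cost of a Block.

**Proposition 5.** If a method evaluates a random block at $Q$ adaptively chosen points, the probability that one of them is within $\delta$ of $p$ is at most $Q/M$.

*Proof.* We may assume that the method is deterministic. We shall uncover signs gradually, so that the uncovered signs determine every value which the method receives.

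To *open* a set $U\subset R^k$ is to perform the following rounds at level $k$, for $j=1,\dots,m$. If $\chi_j$ vanishes on $U$, stop. Otherwise uncover $\sigma_{a,j}$ for each cell $a$ such that $\psi_{a,j}(u)>0$ for some $(u,t)\in U$.

The test in round $j$ involves only signs uncovered by the end of round $j-1$. By (2), opening $U$ determines $\varphi_k$ and $G_k$ on $U$. By (b), the uncovered signs of a cell always form an initial segment. Call a cell *complete* when all its signs are uncovered.

When the method asks for $f(x)$, we open $\{x\}\subset R^d$. Then, for $k=d,\dots,2$, we open in a fixed order all complete cells of level $k$ which have not yet been opened. A cell of level $k$ is a subset of $R^{k-1}$, so opening it uncovers signs of level $k-1$.

We first check that this determines $f_k(x)$. Condition (3) does not involve the signs, and if it fails then $f_k(x)=0$. If it holds, consider $i=d,d-1,\dots,k$ in turn. Suppose that $x_{\le i}$ lies in an opened set, as it does for $i=d$. Then $\varphi_i$ and $G_i$ are known there.

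- If $i=k$, every factor of $f_k(x)$ is known.
- If $i>k$ and $G_i=0$, then $f_k(x)=0$.
- If $i>k$ and $G_i>0$, then by (2) the opening ran through all its rounds. The cell which (a) provides for $x_{<i}$ is thus complete. It has been opened, and we may pass to $i-1$.

If $\|x-p\|\le\delta$, then every $G_i$ equals 1 and (3) holds with $k=1$. The same descent then shows that the cell of level 1 is complete.

Every decision in this process depends only on signs already uncovered. Given the past, the other signs are therefore independent and uniform. We claim that, given the past, an opening uncovers at most $2d$ new signs on average.

Let $U\subset R^k$ be the set being opened. Its diameter is at most $r_m/4$. By (c), a cell with a positive weight somewhere on the projection of $U$ contains that whole projection. Hence at most $d$ cells are involved, one from each grid. Fix one of them, $a$, and condition also on the signs of all other cells.

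Round $j+1$ can uncover $\sigma_{a,j+1}$ only if $\psi_{a,j+1}(u')>0$ for some $(u',t')\in U$. Choose such a point independently of the signs. By (b), $\psi_{a,j}(u')=1$. The function $t-s_j(u)$ varies on $U$ by at most $\frac97\cdot\frac{r_m}4<r_j/2$. So, by (2), round $j+1$ can pass its test only if
$$|t'-s_j(u')|<r_j.$$
Reversing $\sigma_{a,j}$ changes $s_j(u')$ by $2r_j$. Given $\sigma_{a,1},\dots,\sigma_{a,j-1}$, at most one value of $\sigma_{a,j}$ satisfies the inequality. It follows that more than $i$ new signs of $a$ are uncovered with probability at most $2^{-i}$. Their expected number is at most 2, which proves the claim.

Let $N_k$ be the final number of complete cells of level $k$, and let $N_{d+1}=Q$. Exactly $N_{k+1}$ openings take place in $R^k$, and together they uncover at least $m_kN_k$ signs. Whether an opening takes place is decided by its past. Summing the claim over the openings gives
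$$m_k\,E N_k\le2d\,E N_{k+1},\qquad k=1,\dots,d.$$
Hence $EN_1\le Q/M$. The event in the statement implies $N_1=1$. ∎

**Remark.** Property (b) is what defeats continuation. If all the signs of a cell had a common weight, then at a point where that weight is very small the inner solution would be almost unaffected by the cell. One exact evaluation there could disclose all its signs. In Definition 4, a sign has no effect until the preceding ones have their full effect.

### III-3. Blocks in Series.

A block is constant near its fixed point, and so a small copy of another block can be placed there.

**Proposition 6.** Let $M\ge64$, $0<\alpha\le1$, and let $n$ be a positive integer. There is a finite family of nested maps $F$ of $[-1,1]^d$ such that:

(i) $\|F\|\le\alpha/6$, each $F_k$ is $L_k$-Lipschitz, and each $Y_k$ is 1-Lipschitz;

(ii) every implementation with accuracy $\alpha\delta^n$ on this family needs at least $nM/64$ evaluations.

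*Proof.* Call a map $g$ of $R^d$ *admissible* if it has the properties in Proposition 4(i), satisfies $\|g\|\le1/6$, and vanishes for $\|x\|\ge1$. Blocks are admissible. Let $f$ be a block with fixed point $p$, and let $g$ be admissible. We show that
$$H(x)=f(x)+\delta g((x-p)/\delta)$$
is admissible.

We have $H=f$ for $\|x-p\|\ge\delta$, and $H(x)=p+\delta g((x-p)/\delta)$ for $\|x-p\|\le\delta$. This gives the bounds on size, support and Lipschitz constants. We claim that the maps of Definition 1 for $H$ are
$$Y_k(u)=\begin{cases}Y_k^f(u),&\|u-p_{\le k}\|\ge\delta,\\ p+\delta Y_k^g((u-p_{\le k})/\delta),&\|u-p_{\le k}\|\le\delta.\end{cases}\tag{4}$$

This holds for $k=d$; assume it for $k$. In the first case $\Phi_k(u)=\Phi_k^f(u)$. In the second, $Y_k(u)$ is within $\delta$ of $p$, so that $\Phi_k(u)=p_k+\delta\Phi_k^g((u-p_{\le k})/\delta)$. Thus $\Phi_k(x_{<k},\cdot)$ is $1/2$-Lipschitz on each of at most three closed intervals covering $R$, and hence on $R$.

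If $\|x_{<k}-p_{<k}\|\ge\delta$, its fixed point is $y_k^f(x_{<k})$. If $\|x_{<k}-p_{<k}\|\le\delta$, the point $p_k+\delta y_k^g((x_{<k}-p_{<k})/\delta)$ falls under the second case and is fixed. This proves (4) for $k-1$. So $H$ is nested, and (4) shows that its maps $Y_k$ are 1-Lipschitz.

Now take independent blocks $f^1,\dots,f^n$ with fixed points $p^1,\dots,p^n$. Put $\lambda_i=\alpha\delta^{i-1}$, $c_0=0$, $c_i=c_{i-1}+\lambda_ip^i$, and
$$F(x)=\sum_{i=1}^n\lambda_if^i((x-c_{i-1})/\lambda_i).$$
This map results from $n-1$ applications of the construction above, followed by a change of scale. Its restriction to the cube satisfies (i), and its fixed point is $c_n$. The closed balls $D_i$ with center $c_i$ and radius $\alpha\delta^i$ decrease. The terms after the $i$-th vanish outside $D_i$.

Consider an implementation with $N$ evaluations. Fix its random choices, and count its output as query $N+1$. Let $\tau_0=1$, and let $\tau_i$ be the index of the first query in $D_i$, or $\infty$ if there is none. Put $Q=\lfloor M/8\rfloor$.

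The blocks $f^1,\dots,f^{i-1}$ determine $\tau_{i-1}$ and the queries up to that index. Given these blocks, each further answer before $\tau_i$ can be computed from one evaluation of $f^i$. By Proposition 5, the event $\tau_i<\tau_{i-1}+Q$ has probability at most $1/8$.

Success implies $\tau_n\le N+1$. If $N+1\le nQ/2$, success thus requires at least half of these $n$ events. By Markov's inequality this has probability at most $1/4$. Averaging over the random choices, we conclude that $N+1>nQ/2\ge nM/32$. Since $M\ge64$, (ii) follows. ∎

## IV. Applications.

### IV-1. A Fixed Number of Loops.

**Theorem 1.** For each $d\ge2$ there are positive constants $c$, $C$, $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$ and $0<\varepsilon\le1/\Lambda$,
$$c(\log\Lambda)^{d-1}\log\frac1\varepsilon\le W_1(d,\Lambda t,\varepsilon)\le W(d,\Lambda t,\varepsilon)\le C(\log\Lambda)^{d-1}\log\frac1\varepsilon.$$

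*Proof.* The upper bound follows from Proposition 2. For the lower bound, take every $m_k$ equal to $\lfloor\log\Lambda/(3d\log8d)\rfloor$. For large $\Lambda$ we have $M\ge64$, and $M$ is of order $(\log\Lambda)^d$. By (1), $L_k\le1/\delta\le\Lambda$.

Let $0<\alpha\le1$ and $\varepsilon\le\alpha/\Lambda$, and take $n=\lfloor\log(\alpha/\varepsilon)/\log\Lambda\rfloor$. Then $n\ge1$ and $\alpha\delta^n\ge\varepsilon$. Proposition 6 gives
$$W_1(d,\min(\Lambda t,\alpha),\varepsilon)\ge c(\log\Lambda)^{d-1}\log(\alpha/\varepsilon),\tag{5}$$
with $c$ depending only on $d$. Now set $\alpha=1$. ∎

**Theorem 2.** Fix $d\ge2$, and let $\varepsilon\to0$.

(i) For each $0<\theta<1$, both $W_1(d,t^\theta,\varepsilon)$ and $W(d,t^\theta,\varepsilon)$ are of exact order $\log^d(1/\varepsilon)$.

(ii) If $\omega$ is nondecreasing and $\omega(t)/t\to\infty$ as $t\to0$, then $W_1(d,\omega,\varepsilon)/\log(1/\varepsilon)\to\infty$.

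*Proof.* For (i), take $\alpha=\varepsilon^{1/2}$ and $\Lambda=\varepsilon^{-(1-\theta)/2}$. Then $\varepsilon\le\alpha/\Lambda$, and
$$\min(\Lambda t,\alpha)\le\Lambda^\theta\alpha^{1-\theta}t^\theta\le t^\theta.$$
The lower bound follows from (5), and the upper bound is Proposition 3.

For (ii), fix $\Lambda\ge\Lambda_0$. Choose $0<t_0\le1/\Lambda$ with $\omega(t)\ge\Lambda t$ on $(0,t_0]$, and let $\alpha=\Lambda t_0$. Then $\min(\Lambda t,\alpha)\le\omega(t)$ for all $t>0$. By (5), the lower limit of the ratio is at least $c(\log\Lambda)^{d-1}$. Since $\Lambda$ is arbitrary, the ratio tends to infinity. ∎

**Remark.** For Lipschitz data, Proposition 2 gives linear convergence with inner loops of constant length. For a modulus as in (ii), no implementation can guarantee a linear rate, uniformly over the class, with bounded work per iteration. In this sense the growth which [1] requires of a truncation function cannot be replaced by memory.

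### IV-2. A Growing Number of Loops.

We now hold the Lipschitz constant fixed. The large constants $L_k$ can still be realized, because $r$ nested loops can contain a chain of $2^r-1$ multiplications.

**Proposition 7.** Let $\Lambda>1$ and $h<d$. Let $f$ be a nested map of $[-1,1]^h$, of depth $h$, whose maps $Y_k$ are 1-Lipschitz. Suppose that $f_k$ has Lipschitz constant at most $\frac12\Lambda^{2^{d-k-1}}$ for each $k$. Then there is a $\Lambda$-Lipschitz nested map $F$ of depth $d$, in fewer than $2^d$ scalar variables, such that:

(i) each value of $F$ is computed from one value of $f$, by a rule independent of $f$;

(ii) the fixed point of $f$ consists of $h$ prescribed coordinates of the fixed point of $F$.

*Proof.* Let $z_1,\dots,z_h$ be the variables of $f$, and assign $z_k$ to loop $k$. Put $J_k=2^{d-k}-1$, and introduce variables $v_{k,j}$ for $1\le j\le J_k$. Assign $v_{k,j}$ to loop $i$ if $j$ is an odd multiple of $2^{d-i}$. Then $k<i\le d$, and the total number of variables is $\sum_{k\le h}2^{d-k}<2^d$.

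With sat denoting projection onto $[-1,1]$, define the components of $F$ by
$$v_{k,1}\leftarrow\Lambda^{-J_k}f_k(z),\qquad v_{k,j}\leftarrow\operatorname{sat}(\Lambda v_{k,j-1})\ \ (j\ge2),\qquad z_k\leftarrow\operatorname{sat}(\Lambda v_{k,J_k}).$$
Since $J_k\ge2^{d-k-1}$, this map is $\Lambda$-Lipschitz, and it satisfies (i).

If the fixed point equations for $v_{k,1},\dots,v_{k,j-1}$ hold, the component for $v_{k,j}$ equals $\Lambda^{j-2^{d-k}}f_k(z)$. If they hold for the whole chain, the component for $z_k$ equals $f_k(z)$. This gives (ii).

We verify Hypothesis 1 for $i=d,\dots,1$. Fix the variables of the loops before $i$, and consider the point $Y_i(x_{\le i})$, where the equations of all later loops hold. There $z_k=f_k(z)$ for $i<k\le h$. If $i\le h$, Proposition 1 gives $z=Y_i^f(z_{\le i})$. If $i>h$, then $z$ is fixed. In both cases $z$ is a 1-Lipschitz function of $x_i$.

The components of $\Phi_i$ are of three kinds.

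- The component for $z_i$, present when $i\le h$, equals $\Phi_i^f(z_{\le i})$. It is $1/2$-Lipschitz in $x_i$.
- The component for $v_{k,j}$ with $j=2^{d-i}$ equals $\Lambda^{j-2^{d-k}}f_k(z)$. Since $j\le2^{d-k-1}$, it is $1/2$-Lipschitz in $x_i$.
- For any other $v_{k,j}$ of loop $i$, put $j'=j-2^{d-i}>0$. The variables of the chain strictly between $j'$ and $j$ belong to later loops, while $v_{k,j'}$ belongs to an earlier loop. The component depends on $v_{k,j'}$ alone, and so is constant in $x_i$.

Hence $\Phi_i$ is $1/2$-Lipschitz in $x_i$ in the maximum norm. ∎

**Theorem 3.** Fix $\Lambda>1$. As $d\to\infty$, uniformly for $0<\varepsilon\le1/2$,
$$W(d,\Lambda t,\varepsilon)=2^{d^2/2+O(d\log d)}\log(1/\varepsilon).$$

*Proof.* The upper bound follows from Proposition 2. For the lower bound, use the construction of Section III with depth $h=d-\lceil2\log d\rceil$ and with $m_k=2h\cdot2^{h-k}$. Then
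$$M=2^{h(h-1)/2}=2^{d^2/2-O(d\log d)},$$
and (1) gives $\log L_k\le12h\log(8h)\,2^{h-k}$. Since $2^{d-h}\ge d^2$, for large $d$ we have
$$L_k\le\tfrac12\Lambda^{2^{d-k-2}}\quad(k\le h),\qquad \log(1/\delta)=\log L_1\le2^d.\tag{6}$$

Suppose first that $\varepsilon\le\delta$. Take the family of Proposition 6 with $\alpha=1$ and
$$n=\lfloor\log(1/\varepsilon)/\log(1/\delta)\rfloor\ge2^{-d-1}\log(1/\varepsilon).$$
By (6) and Proposition 7, an implementation for $\Lambda$-Lipschitz maps of depth $d$ yields one for this family, with the same cost and accuracy. Hence $W\ge2^{-d-7}M\log(1/\varepsilon)$.

Suppose next that $\delta<\varepsilon\le1/2$. Take one random block $f$, with fixed point $p$, and an independent uniform sign $\sigma$. Add a new outermost scalar variable, with component
$$f_0(z)=\sigma\max(0,\,1-\|z-p\|/\delta).$$
No component depends on the new variable. The enlarged map is therefore nested, of depth $h+1$, with 1-Lipschitz maps $Y_k$ and fixed point $(\sigma,p)$. The new component is $L_1$-Lipschitz, and (6) allows for the shift of indices. So Proposition 7 applies.

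Given an implementation for the enlarged maps with $N$ evaluations, run it with every value of $f_0$ replaced by 0. The output is then independent of $\sigma$, and is correct with probability at most $1/2$. This run agrees with the true one unless it makes a query with $\|z-p\|\le\delta$. By Proposition 5, that has probability at most $N/M$. Thus $1/2+N/M\ge2/3$. Since $\log(1/\varepsilon)\le2^d$, we obtain
$$W\ge M/6\ge2^{-d-3}M\log(1/\varepsilon).\qquad∎$$

**Remark.** The restriction $\Lambda>1$ is natural. If $\Lambda<1$, the map $F$ is itself a contraction, and $O(\log(1/\varepsilon))$ evaluations suffice at every depth.

## V. Conclusion.

For a fixed number of nested contractions, with Hölder data or with a large Lipschitz constant, memory and randomization improve on truncation with warm starts by at most a factor independent of $\varepsilon$ and $\Lambda$. For a fixed Lipschitz constant above 1, they do not change the leading term $d^2/2$ in the logarithm of the cost. The infinite operations of a conceptual algorithm can be merged as in [1], but in the worst case their costs still multiply.

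A substantially faster implementation must therefore use structure which ties the loops together, such as joint convexity or joint contractivity. Our proof of Theorem 3 uses many variables in the inner loops. We leave open the dependence on $d$ when the Lipschitz constant is fixed and every loop has one scalar variable.
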